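\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{again}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\noindent{\Large\bf Sequences of regressions and their global\\[1mm] likelihood maxima}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf ABSTRACT}: The Gaussian likelihood of a regression graph may have several maxima, and the usual fitting methods need not find the highest. We show that the cost of global maximization is controlled by lack of fit. Let $D$ be the largest deviance per observation of a joint response against its covering general linear model. For every regression graph and every rational, positive definite sample covariance matrix, parameters with log-likelihood per observation within $\varepsilon$ of the global maximum can be computed in time $\exp\exp O(1+D)$ times a polynomial in the input size and $1/\varepsilon$. Thus every class of problems with bounded $D$ is solvable in polynomial time, whether or not the likelihood is unimodal. Under the exponential time hypothesis, the double exponential is necessary, already for seemingly unrelated regressions and for covariance graphs. With $p$ variables, polynomial time then ends when $D$ is of order $\log\log p$. For the larger class of maximal ancestral graphs, fitting to inverse polynomial accuracy is NP-hard even when the deviance per observation is at most $1/p$.

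\section{Introduction}

Regression graphs describe studies in which single or joint responses are generated one after another from variables in their past. They include directed acyclic graphs, covariance graphs, concentration graphs and the seemingly unrelated regressions of Zellner (1962). Wermuth and Sadeghi (2012) determined when two such graphs define the same independences. One of their motives was computational, since an equivalent graph may be easier to fit.

Often there is no such easy graph. One then has to maximize a likelihood that is not concave and that can have several modes already for four variables; see Drton and Richardson (2004). Likelihood ratio tests and comparisons of graphs by information criteria refer to the global maximum, while iterative fitting returns only a solution of the likelihood equations.

Wermuth and Sadeghi point to \df{covering models}, which drop some constraints and can be fitted in closed form, and they note that the search for such models had not been treated systematically. In their analysis of data on chronic pain, they set aside the difficulties of seemingly unrelated regressions because the constrained fit is very close to the covering fit. This suggests a general question: \emph{does closeness to a covering model make a regression graph tractable, and how close does it have to be?}

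We answer this question for Gaussian models. Concavity arguments work only while the deviance per observation stays below a small constant. We show that \emph{any} fixed bound on it permits global fitting in polynomial time, with no condition on the graph, on collinearity or on how the data arose. We also determine, under a standard complexity assumption, how the cost grows with the bound.

The method starts from the covering fit and searches over corrections derived from a few linear combinations of responses and regressors. Once these are chosen well, the remaining parameters are nearly determined by least squares. The constants in our bounds are very large, so the result classifies the difficulty of the problem and is not meant as a replacement for existing software.

Section 2 gives the notation and states the three theorems. Section 3 has a small example. In Section 4 we derive the properties of the likelihood that are needed, and in Section 5 we discuss earlier work. The proofs are in Section 6, with details on rational arithmetic in the Appendix.

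\section{Concepts, notation and main statements}

A \df{regression graph} has $p$ nodes, split into context nodes and response nodes. Full lines may join context nodes and dashed lines may join response nodes. A \df{response component} is a connected component of the dashed-line graph. These components can be ordered so that every arrow pointing to a component starts at a context node or in an earlier component. No arrow points to a context node.

Let $g$ be a response component with $q$ nodes. Let $\pa$ be the set of the $r\ge0$ nodes from which an arrow points into $g$. For centered variables, the \df{Gaussian regression graph model} specifies
\[
Y_g=BY_{\pa}+e_g,\qquad \cov(e_g)=\Omega ,
\]
with $e_g$ Gaussian and independent of the past. An entry of $B$ is zero when its arrow is missing, and an off-diagonal entry of $\Omega$ is zero when its dashed line is missing. The concentration matrix of the context variables has zeros for the missing full lines.

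The data enter through the sample covariance matrix $S$ of $n$ observations. \emph{Throughout, $S$ is positive definite with rational entries.} We write $\ell$ for the number of bits needed to specify the graph and $S$. The likelihood has one factor for the context and one for each response component, and the parameters of different factors vary independently.

The \df{covering general linear model} for $g$ leaves $B$ and $\Omega$ unconstrained. Its estimates are $\tilde B=S_{g,\pa}S_{\pa,\pa}^{-1}$ and $\tilde\Omega=S_{gg}-\tilde BS_{\pa,g}$. Choose square matrices $R,T$ with $\tilde\Omega=RR\T$ and $S_{\pa,\pa}=TT\T$, and put
\[
M=R^{-1}(B-\tilde B)T,\qquad W=R^{-1}\Omega R^{-\mathsf T},\qquad X=W-I,\qquad z=(M,X).
\]
Twice the log-likelihood ratio of the covering fit against $(B,\Omega)$ equals $nF(z)$, where
\begin{equation}\label{F}
F(z)=\log\det W+\tr\{W^{-1}(I+MM\T)\}-q .
\end{equation}
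We set $F=\infty$ unless $W$ is positive definite. The constraints of the graph say that $z$ lies in an affine space $\cA$. The \df{misfit} of $g$ is $D_g=\min_{\cA}F$, and the misfit of the graph is
\[
D=\max_g D_g ,
\]
with $D=0$ if there is no response. The usual \df{deviance} compares the model with the saturated model. It is a sum of nonnegative terms, and the term for $g$ is at least $nD_g$. So $D$ is at most the deviance per observation, and it can be much smaller.

\begin{theorem}\label{t1}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Given a regression graph, $S$, and integers $d\ge1$ and $b\ge2$, it runs in time at most
\[
b^{\,\exp(Cd)}\,\ell^{\,C}.
\]
It either reports correctly that $D>d$, or returns rational parameters of the Gaussian model whose log-likelihood per observation is within $2^{-b}$ of the global maximum.
\end{theorem}

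The proof uses only that $\cA$ is affine. The theorem therefore holds also for arbitrary rational affine constraints on $(B,\Omega)$ within each response component, with the constraints counted in $\ell$. This includes equalities of coefficients across equations and the linear covariance models of Anderson (1973).

\begin{coro}\label{c1}
For Gaussian regression graph models the following hold, with absolute constants $C',c'>0$ and for $0<\varepsilon\le1/4$.
\begin{enumerate}
\item[(i)] For each fixed bound on $D$, global fitting to accuracy $2^{-b}$ takes time polynomial in $\ell$ and $b$.
\item[(ii)] Without prior knowledge of $D$, accuracy $\varepsilon$ is reached in time
\[
\exp\exp\{C'(1+D)\}\,(\ell/\varepsilon)^{C'}.
\]
This is polynomial in $\ell/\varepsilon$ when $D\le c'\log\log p$.
\item[(iii)] Given $n$ and a critical value $\chi\ge0$, one can distinguish a deviance of at most $\chi$ from one of at least $\chi+\varepsilon$ in time $\exp\exp\{C'(1+\chi/n)\}\,(n\ell/\varepsilon)^{C'}$, however badly the model fits.
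\end{enumerate}
\end{coro}

The next theorem shows that the double exponential in (ii) is needed. By \df{seemingly unrelated regressions} we mean graphs with a single response component in which all dashed lines are present. A \df{covariance graph} has dashed lines only. The exponential time hypothesis is recalled in Section 5.

\begin{theorem}\label{t2}
Assume the exponential time hypothesis, and consider the task of distinguishing $D\le d$ from $D\ge d+1$, for seemingly unrelated regressions or for covariance graphs. For no $c<1/40$ can this task be solved in time $\exp\exp(cd)\,\ell^{O(1)}$. Nor can it be solved in polynomial time on the instances with $d\le81\log\log p$.
\end{theorem}

Regression graphs form a subclass of the maximal ancestral graphs of Richardson and Spirtes (2002), in which an arrow may join two nodes of the same dashed-line component. In the larger class, a good fit no longer helps.

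\begin{theorem}\label{t3}
For Gaussian maximal ancestral graph models, it is NP-hard to compute the deviance per observation to within $p^{-19}$, even when it is known to be at most $1/p$.
\end{theorem}

\section{Fitting two seemingly unrelated regressions}

When all dashed lines of a component are present, $W$ is unconstrained. For given $M$, the minimum in \eqref{F} is then attained at $W=I+MM\T$, so that
\begin{equation}\label{prof}
D_g=\min\,\log\det(I+MM\T),
\end{equation}
where the minimum is over the admissible $M$.

Take two responses, each with its own regressor. Let $\tilde\Omega=S_{\pa,\pa}=I$, and let $\tilde B$ have zeros on the diagonal and $-a$ off the diagonal. With $x$ and $y$ the two free coefficients,
\[
M=\begin{pmatrix}x&a\\a&y\end{pmatrix},\qquad
\det(I+MM\T)=(x-y)^2+(xy-a^2+1)^2+4a^2 .
\]
For $a>1$, the likelihood has two global maxima, at $x=y=\pm(a^2-1)^{1/2}$, and the misfit is $\log(4a^2)$. The covering estimates $x=y=0$ of the free coefficients give a saddle point, at which alternating between $B$ and $\Omega$ stops.

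So a bound on $D$ gives neither concavity nor uniqueness, and Theorem \ref{t1} has to involve a search. The main point is that the number of dimensions to be searched can be bounded in terms of $D$ alone.

\section{Misfit, marginalising and a recursive relation}

Let $\cZ$ be the space of pairs $z=(M,X)$, with $M$ of size $q\times r$ and $X$ symmetric of size $q\times q$. We use the two norms
\[
|z|^2=\|M\|_F^2+\tfrac12\|X\|_F^2,\qquad \|z\|=\max(\|M\|,\|X\|),
\]
where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the spectral norm of a matrix. Then $\|z\|\le\sqrt2\,|z|$. Orthogonality always refers to $|\cdot|$, which is given by the Fisher information at the covering fit. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $q$ or $r$.

\begin{lemma}\label{l1}
If $F(z)=t<\infty$, then $t\ge0$, the eigenvalues of $W$ lie in $[e^{-t-1},e^{t+1}]$, and $|z|^2\le e^{2t+2}\,t$.
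\end{lemma}

\begin{proof}
We have $F=\sum_i\psi(w_i)+\tr(M\T W^{-1}M)$, where the $w_i$ are the eigenvalues of $W$ and $\psi(w)=\log w+1/w-1\ge0$. The inequality $\psi(w)\ge|\log w|-1$ bounds the eigenvalues. Next,
\[
\psi(w)=\int_1^w\frac{x-1}{x^2}\,dx\ge\frac{(w-1)^2}{2\max(1,w)^2},\qquad
\tr(M\T W^{-1}M)\ge e^{-t-1}\|M\|_F^2 .
\]
Summing gives the last claim.
\end{proof}

Hence the sublevel sets of $F$ are compact, and a finite minimum over $\cA$ is attained.

Fix an integer $d\ge1$ and define the convex region
\[
\cR=\{z:\ |z|\le e^{6d},\ W\succeq e^{-6d}I\}.
\]
If $F(z)\le d+1$, Lemma \ref{l1} gives $|z|\le e^{4d}$ and $W\succeq e^{-3d}I$. Therefore
\begin{equation}\label{reg}
F(z)\le d+1,\quad |h|\le e^{5d},\quad \|h\|\le e^{-4d}\quad\Longrightarrow\quad z+h\in\cR .
\end{equation}
We put $\kappa=2^{C_0d}$. Here $C_0$ is an absolute integer, so large that $\kappa\ge4e^{6d}$ and that the next two lemmas hold.

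For subspaces $U\subseteq\mathbb R^q$ and $V\subseteq\mathbb R^r$, with orthogonal projections $P_U$ and $P_V$, let
\[
\Pi(M,X)=(P_UMP_V,\;P_UXP_U).
\]
This is the orthogonal projection of $\cZ$ onto a subspace $\cZ_{UV}$ of dimension at most $(\dim U+\dim V)^2$. It does not increase $\|\cdot\|$. The following lemma says that among all points with the same projection, the projection itself fits best, by a quadratic margin. It rests on the fact that marginalising over responses corresponds to taking submatrices of $M$ and $W$.

\begin{lemma}\label{l2}
If $F(z)\le d+1$, then $F(z)-F(\Pi z)\ge|z-\Pi z|^2/\kappa$ for all $U$ and $V$.
\end{lemma}

\begin{proof}
The function $F$ is invariant under orthogonal changes of the two bases. Choose bases adapted to $U$ and $V$, and partition the matrices accordingly. Let $M_1=(M_{11},M_{12})$ and $M_2$ be the two row blocks of $M$. Put
\[
\Gamma=W_{21}W_{11}^{-1},\qquad W_{22.1}=W_{22}-\Gamma W_{12}.
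\]
We have $\det W=\det W_{11}\det W_{22.1}$ and
\[
W^{-1}=\begin{pmatrix}W_{11}^{-1}&0\\0&0\end{pmatrix}+(-\Gamma,\,I)\T\,W_{22.1}^{-1}\,(-\Gamma,\,I).
\]
Substitution in \eqref{F} gives the recursive relation
\[
F(z)=F(\Pi z)+\tr(M_{12}\T W_{11}^{-1}M_{12})+F(z'),\qquad
z'=\big((\Gamma,\;M_2-\Gamma M_1),\;W_{22.1}-I\big),
\]
where $F(z')$ is \eqref{F} in the dimensions of $z'$.

All three terms are nonnegative, so $\Delta=F(z)-F(\Pi z)$ lies in $[0,d+1]$. By Lemma \ref{l1}, applied to $z$ and to $z'$, each of $M_{12}$, $\Gamma$, $M_2-\Gamma M_1$ and $W_{22.1}-I$ has Frobenius norm at most $e^{O(d)}\Delta^{1/2}$. Also $\|W\|$ and $\|M\|$ are at most $e^{O(d)}$. A bound $e^{O(d)}\Delta^{1/2}$ follows for the Frobenius norms of
\[
W_{21}=\Gamma W_{11},\quad W_{22}-I=(W_{22.1}-I)+\Gamma W_{12},\quad M_2=(M_2-\Gamma M_1)+\Gamma M_1 .
\]
Together with $M_{12}$, these blocks make up $z-\Pi z$.
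\end{proof}

Now write
\[
F(z)=|z|^2+\Psi(z).
\]
A perturbation with small spectral norm changes $\Psi$ very little, even if its Euclidean norm is large. We denote derivatives by primes and regard them as multilinear forms.

\begin{lemma}\label{l3}
Let $z\in\cR$ and $h,v\in\cZ$. Then
\begin{enumerate}
\item[(a)] $|\Psi'(z)[h]|\le\kappa\|h\|$;
\item[(b)] $|F'''(z)[h,v,v]|\le\kappa\|h\|\,|v|^2$;
\item[(c)] $F$ extends holomorphically to the ball of radius $1/\kappa$ about $z$ in the complexification of $(\cZ,|\cdot|)$. On this ball, $F$ and its first three derivatives have norm at most $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=W^{-1}$ and $h=(\dot M,\dot X)$. Using $I-K=KX$, we get
\begin{align*}
F'(z)[h]&=\tr(K^2X\dot X)-\tr(KMM\T K\dot X)+2\tr(M\T K\dot M),\\
\Psi'(z)[h]&=-\tr\{(K+K^2)X^2\dot X\}-\tr(KMM\T K\dot X)-2\tr(M\T KX\dot M).
\end{align*}
The trace of a product is bounded by the Frobenius norms of any two factors times the spectral norms of the others. On $\cR$, the quantities $\|K\|$, $\|M\|_F$ and $\|X\|_F$ are at most $e^{O(d)}$. Each term of $\Psi'$ has two factors taken from $M$ and $X$. Using the Frobenius norm for these gives (a).

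The derivative of $K$ is $-K\dot XK$. So the second and third derivatives of $F$ are sums of a bounded number of such traces, each with one factor from every direction. Using the Frobenius norm for the two factors from $v$ gives (b).

On the complex ball in (c), $W$ stays invertible and $\|K\|\le2e^{6d}$. The same formulas apply there, with unconjugated transposes, and they bound the three derivatives by $e^{O(d)}$. To bound $F$, integrate $F'$ from $0$ to $z$ within $\cR$, and then along a radius of the ball.
\end{proof}

\section{Some earlier results on fitting and on computation}

Iterative methods for these models were given by Anderson (1973), Oberhofer and Kmenta (1974), Chaudhuri, Drton and Richardson (2007) and Drton, Eichler and Richardson (2009). They do not guarantee a global maximum. For small models, all roots of the likelihood equations can be computed algebraically; see Drton (2006), who also raises the question of global methods, and Sturmfels, Timme and Zwiernik (2020). Sundberg (2010) relates multimodality to lack of fit.

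The closest general guarantee is due to Zwiernik, Uhler and Richards (2017). For a linear covariance model, the log-likelihood is concave on $\{\Sigma:0\prec\Sigma\prec2S\}$, and the proof of their Theorem 3.7 shows that this region contains the estimate when the deviance per observation is below $\log2-1/2$. The same region is used in the recent preprint arXiv:2612.35429. The determinant in \eqref{prof} also occurs for minimal surfaces, where Lee and Tsui (2014) use convexity to prove stability when it is at most 4. These arguments end at a fixed constant. We know of no earlier polynomial bound that covers every constant.

Our starting point is the element of $\cA$ with the smallest norm. This is an approximation to the constrained estimate of the type proposed by Cox and Wermuth (1990), computed from the covering fit. The refinement of it uses an energy increment argument, as in the weak regularity lemma of Frieze and Kannan (1999). Searching over a few nonconvex directions is familiar from quadratic programming; see Vavasis (1992). Eliminating the other directions is a Lyapunov--Schmidt reduction. The criterion \eqref{prof} is the log-determinant surrogate for rank of Fazel, Hindi and Boyd (2003), and our proof of Theorem \ref{t2} is in the spirit of the hardness of low-rank completion shown by Peeters (1996). What matters for us is that the misfit of the hard instances is only logarithmic.

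We use the following known results.

\begin{prop}[Renegar, 1992]\label{p1}
Whether $s$ polynomial inequalities of degree at most $m$ in $k$ variables, with rational coefficients, have a real solution can be decided in time $(2sm)^{O(k)}$ times a polynomial in their bit size.
\end{prop}

The \df{exponential time hypothesis} states that for some $\delta>0$, satisfiability of formulas with $\nu$ variables and three literals per clause cannot be decided in time $O(2^{\delta\nu})$.

\begin{prop}[Impagliazzo, Paturi and Zane, 2001]\label{p2}
Under the exponential time hypothesis, satisfiability of such formulas with $\nu$ variables and $\mu$ clauses cannot be decided in time $2^{o(\nu+\mu)}$.
\end{prop}

\begin{prop}[Garey, Johnson and Stockmeyer, 1976]\label{p3}
Computing the largest number of edges in a cut of a simple graph is NP-hard.
\end{prop}

\section{The main results and their proofs}

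We first treat one response component. Write $\cA=z_0+\cL$, where $\cL$ is a linear space and $z_0$ is orthogonal to $\cL$. For a subspace $E$ of $\cZ$, let $P_E$ be the orthogonal projection onto $E$.

\medskip
\noindent{\bf Algorithm 1.} (Listing neighbourhoods of the global maxima).
\emph{Given $d$ and $\eta\in(0,1]$, put $\theta=\eta^2/(20\kappa^2)$. If $|z_0|>\kappa$, return an empty list. Otherwise start from the triple $(U,V,y)=(\{0\},\{0\},z_0)$ and apply the following steps to every triple of the current generation, for $\lceil\kappa^2/\theta^2\rceil$ generations.
\begin{enumerate}
\item By truncating singular value decompositions, find $\hat y=(\hat M,\hat X)\in\cZ$ with $\|y-\hat y\|\le\theta$ and with both matrices of rank $O(\kappa^2/\theta^2)$.
\item Add the column spaces of $\hat M$ and $\hat X$ to $U$, and the row space of $\hat M$ to $V$. Call the results $U'$ and $V'$, and put $E'=P_{\cL}\,\cZ_{U'V'}$.
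\item Choose a grid of points $y'\in z_0+E'$ with $|y'|\le2\kappa$, such that every point of $z_0+E'$ of norm at most $\kappa$ is within distance $\theta$ of the grid.
\item For each grid point $y'$, put $(U',V',y')$ in the next generation and $(y',E')$ on the list.
\end{enumerate}}

Step 1 is possible because $|y|\le2\kappa$, so that only $O(\kappa^2/\theta^2)$ singular values exceed $\theta/2$.

\begin{lemma}\label{l4}
Algorithm 1 lists at most $\exp\{(\kappa/\eta)^{O(1)}\}$ pairs $(y,E)$, each with $y\in\cA$, $E\subseteq\cL$ and $\dim E\le(\kappa/\eta)^{O(1)}$. If $z^*$ minimizes $F$ over $\cA$ and $F(z^*)\le d$, then some listed pair satisfies $y\in\cR$, $|y-z^*|\le\eta$ and
\begin{equation}\label{hess}
F''(y)[v,v]\ge|v|^2/\kappa\qquad\text{for all }v\in\cL\text{ orthogonal to }E .
\end{equation}
\end{lemma}

\begin{proof}
Each generation adds $O(\kappa^2/\theta^2)$ dimensions to $U$ and $V$. Hence $k=\dim E'$ is at most $(\kappa/\theta)^{O(1)}$. A grid with $O(k\kappa/\theta)^k$ points suffices in step 3. This gives the counts.

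\emph{Choice of a branch.} We have $|z_0|\le|z^*|\le e^{4d}\le\kappa$. Along any branch, the spaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$ are nested. Put
\[
z_j=z_0+P_{E_j}z^* .
\]
This is a point of $\cA$ with $|z_j|\le|z^*|$. Start with $y_0=z_0$, and at each generation follow a grid point $y_j$ with $|y_j-z_j|\le\theta$. The increments $z_{j+1}-z_j$ are mutually orthogonal, and their squared norms sum to at most $\kappa^2$. So there is a $j$ with $|z_{j+1}-z_j|\le\theta$. We show that $(y,E)=(y_{j+1},E_{j+1})$ has the required properties.

\emph{An orthogonal decomposition.} Let $\Pi$ be the projection given by the spaces $U,V$ of generation $j+1$. Define
\[
a=\Pi z_{j+1},\qquad h=z_{j+1}-a,\qquad w=z^*-z_{j+1}.
\]
Every vector in $\cL$ that is orthogonal to $E=P_{\cL}\cZ_{UV}$ is orthogonal to $\cZ_{UV}$. Since $w$ is such a vector, $\Pi w=0$ and $a=\Pi z^*$. Also, $w$ is orthogonal to $z_{j+1}\in z_0+E$. Thus $z^*=a+h+w$ with $a,h,w$ mutually orthogonal, and $|h|\le e^{4d}$.

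By step 2, $\Pi\hat y_j=\hat y_j$, and so $\|y_j-\Pi y_j\|\le2\theta$. As $|z_{j+1}-y_j|\le2\theta$, we get
\[
\|h\|\le2\theta+2\sqrt2\,\theta\le5\theta .
\]

\emph{The remainder $w$ is small.} Lemma \ref{l2} gives $F(a)\le F(z^*)\le d$. By \eqref{reg}, the segment from $a$ to $a+h=z_{j+1}$ and the segment from $z^*$ to $z^*-h=a+w$ both lie in $\cR$. Orthogonality and Lemma \ref{l3}(a) give
\[
\big|F(z_{j+1})-F(a)-|h|^2\big|\le5\kappa\theta,\qquad
\big|F(z^*)-F(a+w)-|h|^2\big|\le5\kappa\theta .
\]
Since $z_{j+1}\in\cA$ and $z^*$ is a global minimizer,
\[
F(a+w)-F(a)\le F(z^*)-F(z_{j+1})+10\kappa\theta\le10\kappa\theta\le1 .
\]
So Lemma \ref{l2} applies to $a+w$, whose projection is $a$, and yields $|w|^2\le10\kappa^2\theta=\eta^2/2$. Hence $|y-z^*|\le\theta+\eta/\sqrt2\le\eta$.

\emph{The second derivative.} Let $v\in\cL$ be orthogonal to $E$, so that $\Pi v=0$. For all small real $s$, Lemma \ref{l2} gives $F(a+sv)-F(a)\ge s^2|v|^2/\kappa$. Therefore $F''(a)[v,v]\ge2|v|^2/\kappa$. Now $y-a=h+(y-z_{j+1})$ satisfies $\|y-a\|\le7\theta$ and $|y-a|\le e^{5d}$. By \eqref{reg}, the segment from $a$ to $y$ lies in $\cR$. Lemma \ref{l3}(b) then gives
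\[
F''(y)[v,v]\ge(2/\kappa-7\kappa\theta)\,|v|^2\ge|v|^2/\kappa .\qedhere
\]
\end{proof}

It remains to optimize near a listed point. We run Algorithm 1 with a value of $\eta$ that does not depend on the required accuracy:
\[
\sigma=1/(32\kappa^4),\qquad \eta=\sigma/4 .
\]

\begin{lemma}\label{l5}
Suppose that a listed pair $(y,E)$ has the properties in Lemma \ref{l4} for a minimizer $z^*$. Let $k=\dim E$ and $\varepsilon=2^{-b}$. From $(y,E)$ one can compute a point $z\in\cA$, rational in the parameters $(B,\Omega)$, with $F(z)\le F(z^*)+\varepsilon/2$, in time $(b+k+\kappa)^{O(k^2+1)}\ell^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Reduction to $k$ variables.} Let $\cN$ be the orthogonal complement of $E$ in $\cL$. Put $f(x,v)=F(y+x+v)$ for $x$ and $v$ in the complexifications of $E$ and $\cN$. Let $H$ be the Hessian of $f$ with respect to $v$ at $(0,0)$. It is real symmetric, and $\|H^{-1}\|\le\kappa$ by \eqref{hess}. Define
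\[
\Phi_x(v)=v-H^{-1}\nabla_vf(x,v),\qquad \rho=1/(4\kappa^2).
\]
For $|x|\le\sigma$ and $|v|\le\rho$, Lemma \ref{l3}(c) shows that the derivative of $\Phi_x$ has norm at most $\kappa^2|x+v|\le1/2$. The derivative of $F$ along $\cL$ vanishes at $z^*$, and so
\[
|\Phi_x(0)|\le\kappa^2(\eta+|x|)\le\rho/4 .
\]
Thus $\Phi_x$ is a contraction of the ball $|v|\le\rho$, with image in $|v|\le3\rho/4$. Its fixed point $v(x)$ is the uniform limit of the iterates started at $0$. It is therefore holomorphic for $|x|<\sigma$, and real for real $x$. The function
\[
G(x)=f(x,v(x))
\]
is holomorphic there too, and $|G|\le\kappa$.

Write $z^*-y=x^*+v^*$ with $x^*\in E$ and $v^*\in\cN$. Both parts have norm at most $\eta$, and $v^*$ is a fixed point of $\Phi_{x^*}$. Hence $G(x^*)=F(z^*)$. For real $x$, iterating $\Phi_x$ gives $v(x)$ and $G(x)$ to any accuracy $2^{-b'}$ in $O(b'+\log\kappa)$ steps. This settles the case $k=0$, so let $k\ge1$.

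\emph{Polynomial approximation.} Take an orthogonal basis $e_1,\dots,e_k$ of $E$ with norms in $[1/2,1]$. Put $\Lambda=2^{k+2}$ and $s=\sigma/(4k\Lambda)$. The real ball $|x|\le\sigma/4$, which contains $x^*$, is covered by $2^{O(k^2)}$ boxes
\[
x=x_c+s\sum_i\tau_ie_i,\qquad \tau\in[-1,1]^k,\qquad |x_c|\le\sigma/2 .
\]
For each box, $G$ is holomorphic in $\tau$ and bounded by $\kappa$ on the polydisc $|\tau_i|\le\Lambda$. By Cauchy's estimates, its Taylor polynomial of total degree $m$ has an error on $[-1,1]^k$ of at most
\[
\kappa\sum_{|\alpha|>m}\Lambda^{-|\alpha|}\le\kappa\,2^k(2/\Lambda)^m=\kappa\,2^{k-m-mk},
\]
where $\alpha$ ranges over multi-indices.

Interpolate $G$ on the product grid with $m+1$ equally spaced points in each coordinate. In one variable, the $i$th Lagrange polynomial is bounded on $[-1,1]$ by $\binom mi$. So interpolation on the product grid has norm at most $2^{mk}$ for the supremum norm. It reproduces the Taylor polynomial, and its error is therefore at most $2\kappa\,2^{k-m}$.

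Choose $m=O(b+k+\log\kappa)$ to make this at most $\varepsilon/16$, and compute the $(m+1)^k$ values to accuracy $2^{-mk}\varepsilon/16$. The result is a rational polynomial $P$, of degree at most $mk$, with $|P-G|\le\varepsilon/8$ on the box.

\emph{Minimization.} Use Proposition \ref{p1} with bisection, first on the value and then on the coordinates, to find a rational $\tau$ at which $P$ is within $\varepsilon/8$ of its minimum on the box. The number of bisections is polynomial in $b$ and the bit size of $P$.

For a box containing $x^*$, the resulting $x$ has $G(x)\le F(z^*)+3\varepsilon/8$. Approximating $v(x)$ within $\cN$ gives a point of $\cA$ with $F\le F(z^*)+7\varepsilon/16$. Do this for all boxes, evaluate $F$ to accuracy $\varepsilon/32$, and keep the best point. The total time is $2^{O(k^2)}(mk)^{O(k)}(\kappa\ell)^{O(1)}$, which is within the stated bound.
\end{proof}

The two lemmas combine to give the first theorem.

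\begin{again}
There are an absolute constant $C$ and a deterministic algorithm that, given a regression graph, $S$, $d\ge1$ and $b\ge2$, runs in time at most $b^{\exp(Cd)}\ell^C$. It either reports correctly that $D>d$, or returns rational parameters of the Gaussian model whose log-likelihood per observation is within $2^{-b}$ of the global maximum.
\end{again}

\begin{proof}
Consider one response component and put $\varepsilon=2^{-b}\le1/4$. Run Algorithm 1 with $d+1$ in place of $d$. Apply the procedure of Lemma \ref{l5} to every listed pair, abandoning a run if an inverse does not exist or the time bound is exceeded. Every point obtained lies in $\cA$. Discard those for which $W$ is not positive definite, evaluate $F$ at the others to accuracy $\varepsilon/4$, and keep the best one.

If $D_g\le d+1$, then Lemmas \ref{l4} and \ref{l5} show that this point has $F\le D_g+\varepsilon$. Accept it if its computed value is at most $d+1/2$. In that case $D_g\le d+1$ does hold, so the point has the required accuracy. If no point is accepted, then $D_g>d$, since otherwise the computed value would be at most $d+5\varepsilon/4$.

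As $\eta$ is of order $\kappa^{-4}$, there are $\exp(\kappa^{O(1)})$ pairs, and each has $k\le\kappa^{O(1)}$. Since $\kappa=e^{O(d)}$ and $b\ge2$, the total time is $b^{\exp O(d)}\ell^{O(1)}$.

The context factor leads to a convex problem, which is solved in time polynomial in $\ell$ and $b$; see the Appendix. There are at most $p$ factors, so it suffices to replace $b$ by $b+\lceil\log_2p\rceil$ for each. The inequality
\begin{equation}\label{pow}
x^{K}\le(2K)^{K}\,2^{x}\qquad(x\ge0,\ K\ge1),
\end{equation}
with $K=\exp O(d)$ and $x=1+\lceil\log_2p\rceil$, shows that this changes only the constant $C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Part (i) is immediate. For (ii), try $d=1,2,\dots$ until parameters are returned. This happens at some $d\le D+1$. Then apply \eqref{pow} with $x=b=\lceil\log_2(1/\varepsilon)\rceil$. For (iii), take $d=\lfloor\chi/n\rfloor+1$. A report that $D>d$ shows that the deviance exceeds $\chi$. Otherwise, fitting to accuracy $\varepsilon/(8n)$ determines the deviance to within $\varepsilon/4$.
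\end{proof}

We turn to the lower bound. The idea is to encode satisfiability by a matrix of rank two. Each further dimension then adds a logarithmic amount to \eqref{prof}.

\begin{again}
Under the exponential time hypothesis, for seemingly unrelated regressions and for covariance graphs, $D\le d$ cannot be distinguished from $D\ge d+1$ in time $\exp\exp(cd)\,\ell^{O(1)}$ with $c<1/40$, nor in polynomial time on the instances with $d\le81\log\log p$.
\end{again}

\begin{proof}
Take a formula with $\nu$ variables and $\mu$ clauses, each on three distinct variables. Code truth values as $\pm1$. A clause is satisfied exactly when the sum of its three literals and of two new $\pm1$ variables can be made equal to $1$. We obtain equations
\begin{equation}\label{sat}
\sum_ic_{ki}x_i=1,\qquad k=1,\dots,\mu,
\end{equation}
in $N=\nu+2\mu$ variables. They have a solution in $\{\pm1\}^N$ if and only if the formula is satisfiable. Each equation has five nonzero coefficients, all $\pm1$, and contains a variable that occurs in no other equation.

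\emph{A matrix problem.} Let $h$ be a matrix with rows $\alpha,\beta,i,i'$ and columns $\alpha,\beta,\gamma,i$, for $i=1,\dots,N$. Impose the following linear equations, for all $i$ and $k$:
\begin{equation}\label{sys}
\begin{array}{llll}
h_{\alpha\alpha}=1,&h_{\beta\alpha}=0,&h_{i'\alpha}=1,&\sum_ic_{ki}h_{i\alpha}=1,\\
h_{\alpha\beta}=0,&h_{\beta\beta}=1,&h_{i\beta}=1,\\
h_{\alpha\gamma}=1,&h_{\beta\gamma}=1,&h_{i\gamma}-h_{i'\gamma}=0,\\
h_{\alpha i}=1,&h_{ii}=0,&h_{i'i}=0.
\end{array}
\end{equation}
There are $q=O(N)$ equations. Each involves only one column, so the $l$th can be written as $(Ah)_{l,j(l)}=f_l$, for one matrix $A$ with $q$ rows. Each also contains, with coefficient $\pm1$, an entry of $h$ that occurs in no other equation.

\emph{The graph and the data.} Take one response for each equation and one context node for each column of $h$. Join all responses by dashed lines and leave the context nodes uncoupled. Draw all arrows from context nodes to responses, except for the arrow from $j(l)$ to $l$, for each $l$. Put
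\[
t=(37N^2)^4,\qquad S_{\pa,\pa}=I,\qquad \tilde\Omega=AA\T+t^{-12}I,\qquad \tilde B_{l,j(l)}=-tf_l ,
\]
with all other entries of $\tilde B$ zero. This determines a rational, positive definite $S$ of polynomial bit size. By \eqref{prof},
\[
D=\min\big\{\log\det(I+\Delta\T\tilde\Omega^{-1}\Delta):\ \Delta_{l,j(l)}=tf_l\text{ for all }l\big\}.
\]

\emph{A solution gives $D\le\frac92\log t$.} Let $x\in\{\pm1\}^N$ solve \eqref{sat}. Attach the vectors $(1,0)$, $(0,1)$, $(x_i,1)$, $(1,x_i)$ to the rows $\alpha,\beta,i,i'$. Attach $(1,0)$, $(0,1)$, $(1,1)$, $(1,-x_i)$ to the columns $\alpha,\beta,\gamma,i$. The matrix $h$ of their inner products satisfies \eqref{sys} and has rank two. Also $\|h\|_F^2\le(2+4N)(4+2N)\le36N^2$. Take $\Delta=tAh$. Since $A\T\tilde\Omega^{-1}A\preceq I$,
\[
D\le\log\det(I+t^2h\T h)\le2\log(37N^2t^2)=\tfrac92\log t .
\]

\emph{If $D\le5\log t$, there is a solution.} Let $\Delta$ attain the minimum. Let $Z$ have the two row blocks $Z_1=A\T\tilde\Omega^{-1}\Delta$ and $Z_2=t^{-6}\tilde\Omega^{-1}\Delta$. Then
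\[
\Delta=AZ_1+t^{-6}Z_2,\qquad Z\T Z=\Delta\T\tilde\Omega^{-1}\Delta .
\]
By the Cauchy--Binet formula, $\det(I+Z\T Z)$ is the sum of the squares of all minors of $Z$, including the empty one. So every minor is at most $t^{5/2}$ in absolute value.

It follows that $Z_1/t$ has entries of size at most $t^{3/2}$ and $3\times3$ minors of size at most $t^{-1/2}$, and that it satisfies \eqref{sys} with errors at most $t^{-9/2}$. Correct each equation through an entry that occurs only there. This gives an exact solution $h$ of \eqref{sys} and changes each $3\times3$ minor by at most $72t^{-3/2}$. All $3\times3$ minors of $h$ are thus bounded by $\zeta=2t^{-1/2}<1/100$.

The submatrix of $h$ in rows and columns $\alpha,\beta$ is the identity. So for every other row $m$ and column $j$,
\[
|h_{mj}-h_{m\alpha}h_{\alpha j}-h_{m\beta}h_{\beta j}|\le\zeta .
\]
Write $x_i=h_{i\alpha}$, $y_i=h_{i'\beta}$ and $w_i=h_{\beta i}$. The choices $(m,j)=(i,\gamma),(i',\gamma),(i,i),(i',i)$ give
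\[
|x_i-y_i|\le2\zeta,\qquad|x_i+w_i|\le\zeta,\qquad|1+y_iw_i|\le\zeta .
\]
Hence $|1-x_i^2|\le\zeta+3\zeta|x_i|+2\zeta^2\le3\zeta(1+|x_i|)$, that is, $\big||x_i|-1\big|\le3\zeta$. The signs of the $x_i$ therefore satisfy \eqref{sat} with errors at most $15\zeta<1$. These errors are integers, so they vanish.

\emph{Conclusion.} Choose an integer $d$ with $\frac92\log t\le d\le5\log t-1$. Satisfiable formulas give $D\le d$, the others give $D>d+1$, and $d\le40\log N+O(1)$. An algorithm with running time $\exp\exp(cd)\,\ell^{O(1)}$ and $c<1/40$ would decide satisfiability in time $2^{o(N)}$, contrary to Proposition \ref{p2}.

Next, add isolated context nodes with unit variance, uncorrelated with all others, until $p=2^{\lceil\sqrt N\rceil}$. This leaves $D$ unchanged, and $d\le81\log\log p$ for large $N$. A polynomial algorithm would now decide satisfiability in time $2^{O(\sqrt N)}$.

Finally, replace every arrow by a dashed line. The new graph is Markov equivalent to the old one, by Theorem 1 of Wermuth and Sadeghi (2012). Directly, $\Sigma_{\pa,\pa}$ is diagonal, so that $B$ and $\Sigma_{g,\pa}$ have the same zeros and the two Gaussian models coincide. Because $S_{\pa,\pa}=I$, their common deviance per observation is $D$. Apart from any added isolated nodes, the covariance graph is connected, so $D$ is also its misfit.
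\end{proof}

For the last theorem, we use two independences with different conditioning sets. When the variables involved are nearly collinear, these force a choice between two submodels, and this choice remains however good the fit is.

\begin{again}
For Gaussian maximal ancestral graph models, it is NP-hard to compute the deviance per observation to within $p^{-19}$, even when it is known to be at most $1/p$.
\end{again}

\begin{proof}
Let $A$ be the adjacency matrix of a simple graph on $N$ vertices, with $N$ large. Put $\gamma=N^{-4}$, $\delta=N^{-7}$ and $Q=I-\gamma A$. For $J\subseteq\{1,\dots,N\}$, let $e(J)$ be the number of edges that do not cross the cut $(J,J^c)$. With $\mathbf 1$ a vector of ones, the Neumann series gives
\[
m(J):=\mathbf 1\T(Q_{JJ})^{-1}\mathbf 1+\mathbf 1\T(Q_{J^cJ^c})^{-1}\mathbf 1=N+2\gamma\,e(J)+O(N^{-5}).
\]

\emph{The model.} Take $p=2N+2$ nodes $x,v,u_i,y_i$, with arrows $x\to u_i\to y_i$. Join by dashed lines all remaining pairs that do not contain $x$. There is no directed cycle, and no dashed line joins a node to one of its ancestors. The uncoupled pairs are $(x,v)$ and $(x,y_i)$. They are separated by $\emptyset$ and by $\{u_i\}$, respectively. So this is a maximal ancestral graph.

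In its Gaussian model, each variable is linear in its parent, and residuals may be correlated only along dashed lines. Taking least-squares residuals shows that the model consists of all positive definite $\Sigma$ with
\[
\cov(x,v)=0,\qquad \cov(x,y_i\mid u_i)=0\quad\text{for all }i.
\]
Change coordinates by $y_i=v+\delta^4w_i$, which leaves the deviance unchanged. With the vectors $\alpha=\cov(u,x)$ and $\beta=\cov(u,v)$, the constraints become
\begin{equation}\label{mag}
\cov(x,v)=0,\qquad \alpha_i\beta_i=\delta^4\{\operatorname{var}(u_i)\cov(x,w_i)-\alpha_i\cov(u_i,w_i)\}.
\end{equation}

\emph{The data.} In the coordinates $(x,v,u,w)$, let $S^\circ$ be block diagonal, with $Q$ for $u$ and the identity elsewhere. Obtain $S$ from $S^\circ$ by setting $\cov(u,x)=\cov(u,v)=\delta\mathbf 1$. Its eigenvalues lie in $[1/2,2]$.

The deviance per observation is the minimum over the model of $\lambda(\Sigma)=\log\det(S^{-1}\Sigma)+\tr(\Sigma^{-1}S)-p$. This is \eqref{F} with $r=0$. If $\|\Sigma-S\|_F=O(\delta\sqrt N)$, expansion of $\psi$ about $1$ gives
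\begin{equation}\label{quad}
\lambda(\Sigma)=\{1+O(\delta\sqrt N)\}\;\tfrac12\big\|(S^\circ)^{-1/2}(\Sigma-S)(S^\circ)^{-1/2}\big\|_F^2 .
\end{equation}
Half the squared norm in \eqref{quad} is at least
\[
(\alpha-\delta\mathbf 1)\T Q^{-1}(\alpha-\delta\mathbf 1)+(\beta-\delta\mathbf 1)\T Q^{-1}(\beta-\delta\mathbf 1),
\]
with equality if $\Sigma$ differs from $S$ only in $\alpha$ and $\beta$. Recall that the minimum of $a\T Q^{-1}a$, for a given subvector $a_J$, is $a_J\T(Q_{JJ})^{-1}a_J$.

\emph{Upper bound.} For a given $J$, change only $\alpha$ and $\beta$, minimizing the two quadratic forms subject to $\alpha_J=0$ and $\beta_{J^c}=0$. The resulting $\Sigma$ satisfies \eqref{mag}, and $\|\Sigma-S\|_F=O(\delta\sqrt N)$. Hence $\lambda(\Sigma)=\delta^2\{m(J)+O(\delta N^{3/2})\}$.

\emph{Lower bound.} A minimizing $\Sigma$ thus has $\lambda(\Sigma)=O(\delta^2N)$. By Lemma \ref{l1}, $\|\Sigma-S\|_F=O(\delta\sqrt N)$. Then \eqref{mag} gives $|\alpha_i\beta_i|=O(\delta^4)$. Put $J=\{i:|\alpha_i|\le|\beta_i|\}$. The entries of $\alpha_J$ and $\beta_{J^c}$ are $O(\delta^2)$, and so \eqref{quad} yields $\lambda(\Sigma)\ge\delta^2\{m(J)-O(\delta N^{3/2})\}$.

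The deviance per observation is therefore
\[
N^{-13}+2N^{-18}\min_Je(J)+O(N^{-19}).
\]
For large $N$, this is below $1/p$, and its value to within $p^{-19}$ determines the integer $\min_Je(J)$. Proposition \ref{p3} completes the proof.
\end{proof}

Theorems \ref{t1} and \ref{t3} together show that, unless P equals NP, tractability under good fit is a property of regression graphs that does not extend to all maximal ancestral graphs. Our results concern the value of the likelihood. When several maxima are nearly tied, the returned parameters need not be close to a prescribed one. We have not treated discrete responses. Nor have we treated chain graphs that constrain both $B$ and $\Omega^{-1}$, for which the proof of Lemma \ref{l2} has no direct counterpart.

\section*{Appendix: Details of the computations}

\emph{Rational coordinates.} The matrices $R$ and $T$ need not be rational, but the inner product of $\cZ$ is rational in the original parameters. For increments $(\dot B_1,\dot\Omega_1)$ and $(\dot B_2,\dot\Omega_2)$, it equals
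\[
\tr(\tilde\Omega^{-1}\dot B_1S_{\pa,\pa}\dot B_2\T)+\tfrac12\tr(\tilde\Omega^{-1}\dot\Omega_1\tilde\Omega^{-1}\dot\Omega_2).
\]
We store all points in these parameters. Then $z_0$, projections and orthogonal bases are obtained by exact linear algebra in polynomial time. Basis vectors are scaled by powers of two to have norms in $[1/2,1]$, and grids are taken in these bases.

\emph{Step 1 of Algorithm 1.} We store $U$ and $V$ through rational vectors spanning $RU$ and $T^{-\mathsf T}V$. The space $\cZ_{UV}$ is spanned by outer products of such vectors, symmetrized in the case of $\Omega$. Approximate singular value decompositions, truncated near $\theta/2$, give $\hat y$ as a sum of rank-one terms. Rounding the factors of these terms does not increase the rank.

The norms of $R$, $T$ and their inverses are at most $2^{\ell^{O(1)}}$. So $\ell^{O(1)}+O(\log(\kappa/\theta))$ digits suffice to keep $\|y-\hat y\|\le\theta$. This precision is the same in every generation, and each $E'$ is recomputed from the stored vectors. Hence every triple has bit size polynomial in $\ell$ and $\kappa/\theta$, and each successor is produced in time polynomial in these quantities.

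\emph{The iteration in Lemma \ref{l5}.} The gradient and Hessian of $F$ are rational functions of $(B,\Omega)$ and are computed exactly. We round each iterate in an orthogonal basis of $\cN$, so that the constraints continue to hold exactly. Rounding errors of norm at most $\xi\le\rho/4$ keep the iterates in the ball $|v|\le\rho$, and they add at most $2\xi$ to the final error. To evaluate $F$, one needs only the logarithm of a rational determinant, to the stated accuracy.

\emph{The context variables.} Let $S_c$ be their sample covariance matrix, rescaled to have diagonal entries at most $1$. We minimize the convex function $\tr(S_cK)-\log\det(S_cK)$ over the positive definite $K$ with prescribed zeros. Its value at $K=I$ is at most $\ell^{O(1)}$. On the set where it exceeds this value by at most one, the eigenvalues of $K$ lie between $2^{-\ell^{O(1)}}$ and $2^{\ell^{O(1)}}$. Within the linear space of the model, this set contains a ball of radius $2^{-\ell^{O(1)}}$ about $I$. The ellipsoid method therefore gives a feasible point of accuracy $2^{-b}$ in time polynomial in $\ell$ and $b$; see Gr\"otschel, Lov\'asz and Schrijver (1988), Chapter 4.

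\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} {\bf 1}, 135--141.

Chaudhuri, S., Drton, M. and Richardson, T. S. (2007). Estimation of a covariance matrix with zeros. \emph{Biometrika} {\bf 94}, 199--216.

Cox, D. R. and Wermuth, N. (1990). An approximation to maximum likelihood estimates in reduced models. \emph{Biometrika} {\bf 77}, 747--761.

Drton, M. (2006). Computing all roots of the likelihood equations of seemingly unrelated regressions. \emph{J. Symbolic Comput.} {\bf 41}, 245--254.

Drton, M., Eichler, M. and Richardson, T. S. (2009). Computing maximum likelihood estimates in recursive linear models with correlated errors. \emph{J. Mach. Learn. Res.} {\bf 10}, 2329--2348.

Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} {\bf 91}, 383--392.

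Fazel, M., Hindi, H. and Boyd, S. P. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. \emph{Proc. American Control Conference}, 2156--2162.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} {\bf 19}, 175--220.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} {\bf 1}, 237--267.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric algorithms and combinatorial optimization.} Springer, Berlin.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} {\bf 63}, 512--530.

Lee, Y.-I. and Tsui, M.-P. (2014). Stability of the minimal surface system and convexity of area functional. \emph{Trans. Amer. Math. Soc.} {\bf 366}, 3357--3371.

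Oberhofer, W. and Kmenta, J. (1974). A general procedure for obtaining maximum likelihood estimates in generalized regression models. \emph{Econometrica} {\bf 42}, 579--590.

Peeters, R. (1996). Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} {\bf 16}, 417--431.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} {\bf 13}, 255--299.

Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Ann. Statist.} {\bf 30}, 962--1030.

\emph{Single-path-tracking for Bregman estimation in linear entropic covariance models} (2026). Preprint, arXiv:2612.35429.

Sturmfels, B., Timme, S. and Zwiernik, P. (2020). Estimating linear covariance models with numerical nonlinear algebra. \emph{Algebr. Stat.} {\bf 11}, 31--52.

Sundberg, R. (2010). Flat and multimodal likelihoods and model lack of fit in curved exponential families. \emph{Scand. J. Statist.} {\bf 37}, 632--643.

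Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. \emph{Math. Programming} {\bf 57}, 279--311.

Wermuth, N. and Sadeghi, K. (2012). Sequences of regressions and their independences. \emph{TEST} {\bf 21}, 215--252. arXiv:1103.2523.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{J. Amer. Statist. Assoc.} {\bf 57}, 348--368.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. Roy. Statist. Soc. B} {\bf 79}, 1269--1292.

\endgroup
\end{document}
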